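# Stochastic watershed cuts are hard on blank images

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic watershed cut assigns to each node the probability of being labeled foreground when the edge weights are random. Computing this probability is known to be #P-hard if the graph and the weight distributions may be designed freely. We show that neither freedom is needed. Take the full nearest-neighbor grid of any fixed dimension $D\ge2$, with i.i.d. continuous edge weights and arbitrarily many seeds. Even deciding which of two labels is more probable at a given pixel is #P-hard under Turing reductions. So is approximating the margin between the two labels within any polynomial factor. For general graphs with $m$ edges and i.i.d. continuous weights, we also show that the probability that two given nodes receive prescribed labels is NP-hard to approximate within $2^{m^{1-\varepsilon}}$.

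## 1 Introduction

Seeded segmentation lets a user mark a few nodes and leaves the rest to an algorithm. To tell the user where further input is needed, Straehle et al. [1] randomize the edge weights of a watershed cut [2]. They output the most probable label of each node and use the margin between the label probabilities as a measure of confidence. Both are estimated by sampling, which is justified by their theorem that the exact probabilities are #P-hard to compute.

Their hard instances are far from images. They consist of an arbitrary graph, a background seed adjacent to every node, and specially chosen discrete weight distributions. Moreover, the theorem concerns the exact value of a probability, whereas the application needs only the winning label and a rough value of the margin.

We remove both restrictions at once by considering a *blank image*, that is, a complete pixel grid whose edge weights are pure noise. Such an instance has no numerical parameters, and the reduction must be carried out through the positions and labels of the seeds alone.

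Our contributions are the following:

- On blank images of any fixed dimension $D\ge 2$, computing a label probability is #P-hard, even with a single foreground seed. The number of background seeds is unrestricted.
- On blank images with arbitrary seeds, deciding the winning label and approximating the margin within a polynomial factor are also #P-hard. All three reductions are Turing reductions.
- On general graphs with i.i.d. continuous weights, the joint label probability of two nodes is NP-hard to approximate within an almost exponential factor.

## 2 Background and related work

The closest result is Lemma 8.2 of [1], which reduces two-terminal network reliability to the stochastic watershed cut. Reliability remains #P-hard on planar graphs of maximum degree three [3]. Feng, Fu and Guo [4] recently gave a fully polynomial randomized approximation scheme (FPRAS) for it, and proved that its complement is #BIS-hard to approximate. On the instances of [1], the foreground probability therefore has an FPRAS and the background probability is #BIS-hard to approximate. Approximating #BIS is not known to be NP-hard. These consequences rely on designed graphs and distributions.

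With i.i.d. weights, the label probability equals the *Karger potential* of an unweighted graph. Jenner et al. [5] introduced this potential and remarked that its exact calculation appears infeasible. Our result confirms this for unweighted grids. In contrast, the label probabilities of a uniformly random spanning forest solve a linear system [6]. Hardness under i.i.d. weights has been shown for a different problem, the distribution of shortest path lengths [7].

We borrow several techniques. Integrating percolation polynomials to study random minimum spanning trees is classical [8]. Interpolation over subdivided edges is taken from [9], and grid drawings with equalized path lengths appear in [10]. Recovering an exact value by bisection on a sign is the method of Goldberg and Jerrum [11]. The variant that uses approximate absolute values is due to Aaronson and Arkhipov [12]. Our reduction from satisfiability adapts the forbidden pairs of [13] and the two-path construction of [14].

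Bisection needs a finely adjustable parameter. With designed distributions one simply adjusts an edge. Our main new step is to build such a parameter from seed labels.

## 3 Hardness of stochastic watershed cuts

Section 3.1 fixes the model. Section 3.2 states the main theorem, and Section 3.3 treats pairs of nodes. The proofs are in the Appendix and the Supplementary Material.

### 3.1 Watershed cuts under pure noise

Let $G$ be a finite connected graph with a nonempty set of seeds, each labeled $+$ (foreground) or $-$ (background). Merge all seeds into one *root*, discarding loops and keeping parallel edges. An edge at the root is called an *outlet* and carries the label of its original seed.

**Definition 3.1 (Segmentation)** *For distinct edge weights, an unseeded node $v$ drains through the outlet that ends its path to the root in the minimum spanning tree (MST). Its label $x_v$ is the label of this outlet.*

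This is the segmentation of [1], with the auxiliary zero-weight edges contracted. Throughout, the weights are i.i.d. with a continuous distribution. Only their order matters, so we take them uniform on $[0,1]$. We write

$$p_v=\Pr(x_v=+),\qquad \mu_v=\Pr(x_v=+)-\Pr(x_v=-).$$

Foreground *wins* at $v$ if $\mu_v>0$, and $|\mu_v|$ is the *margin* used in [1].

**Definition 3.2 (Blank image)** *A blank image of dimension $D$ is the grid $\{1,\dots,n\}^D$ with all nearest-neighbor edges and i.i.d. continuous weights. The input lists, for each of the $N=n^D$ pixels, whether it is a foreground seed, a background seed or unseeded. It also names an unseeded pixel $v$.*

For example, the noise $\mathrm{Unif}(w,(1+\beta)w)$ of [1] gives a blank image whenever $w>0$ is the same on all edges and $\beta>0$.

### 3.2 Winning label and margin

**Theorem 3.3** *Fix $D\ge2$ and a positive integer $c$. On blank images of dimension $D$, each of the following tasks is #P-hard under polynomial-time Turing reductions:*

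*(a) computing $p_v$, even if there is exactly one foreground seed;*

*(b) deciding whether $\mu_v>0$;*

*(c) computing a number between $N^{-c}|\mu_v|$ and $N^{c}|\mu_v|$.*

Problem (b) compares the numbers of edge orderings that give the two labels, so it lies in PP. It is therefore PP-complete under Turing reductions. By (c), the margin has no FPRAS unless $\mathrm{P}^{\#\mathrm P}\subseteq\mathrm{BPP}$.

The reduction for (b) has the following outline.

**Algorithm 3.2.1** Counting the connected spanning subgraphs of a planar graph

1. Draw several subdivisions of the graph as patterns of unseeded pixels.
2. Attach each pattern to $v$ by corridors of various lengths, one at a time. Attach further unseeded regions so that the two labels almost balance.
3. Measure the remaining imbalance by relabeling seeds of known influence and asking which label wins.
4. Round the measurements and interpolate.

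### 3.3 Joint labels of two nodes

**Theorem 3.4** *Fix $0<\varepsilon<1$. Given a seeded simple graph with $m$ edges, i.i.d. continuous weights and two unseeded nodes $u,v$, it is NP-hard to approximate $\Pr(x_u=+,\ x_v=-)$ within a factor $2^{m^{1-\varepsilon}}$.*

A nonzero value of this probability lies between $1/m!$ and $1$, so the exponent is close to the trivial one.

## 4 Conclusion

The hardness of the stochastic watershed cut persists on grids under pure noise, and it extends to the winning label and to coarse relative estimates of the margin. This does not conflict with the success of sampling, which finds the winner with high probability from $O(\mu_v^{-2})$ trials. The instances for parts (b) and (c) have extremely small margins, and all our grid instances have many seeds. We leave open whether $p_v$ itself has an FPRAS on blank images, and whether Theorem 3.4 has an analogue on them.

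## 5 Appendix

### 5.1 General

Besides Kruskal's algorithm, the cut and cycle properties of the MST, and the NP-hardness of 3SAT, we use two published results.

**Lemma 5.1** [15] *Counting the connected spanning subgraphs of a planar multigraph, that is, evaluating its Tutte polynomial at $(1,2)$ when it is connected, is #P-hard under Turing reductions.*

**Lemma 5.2** [16] *Given a simple planar graph of maximum degree at most four, one can find in polynomial time a subdivision of it that is a subgraph of a square grid of polynomial size.*

### 5.2 Arms

**Definition 5.3 (Arm)** *Delete an unseeded node $v$ and the root. Each remaining component adjacent to $v$, together with all edges incident to it, is an arm at $v$. Each outlet at $v$ is also an arm. The height of an arm is the least $h$ such that its edges of weight at most $h$ connect $v$ to the root. Its survival function is $s(h)=\Pr(\text{height}>h)$.*

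Different arms at $v$ have independent heights. On $[0,1]$, a survival function is a polynomial with integer coefficients, with $s(0)=1$ and $s(1)=0$.

**Lemma 5.4** *The node $v$ drains along the path it would use if only its lowest arm were present. The largest weight on this path is the height of that arm.*

**Proof** Run Kruskal's algorithm. A cycle with edges both inside and outside an arm contains two edge-disjoint paths from $v$ to the root. No such cycle exists up to and including the first edge that connects $v$ to the root. Until then, the algorithm treats each arm as if it were alone. The path completed at this moment lies in the lowest arm, its largest weight is the height of that arm, and it stays in the tree. ∎

In our grid instances every unseeded pixel is interior and has $\kappa+2$ edges, where $\kappa=2D-2\ge2$. Put

$$\lambda(h)=h(1-h)^\kappa,\qquad \Lambda=\max_{[0,1]}\lambda=\frac{\kappa^\kappa}{(\kappa+1)^{\kappa+1}}\le\frac4{27},\qquad a=\frac{1-h}{1-\lambda}.$$

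Suppose an arm starts with a single edge to a pixel whose other edges start separate arms, with survival functions $s_1,\dots,s_{\kappa+1}$. Then

$$s=1-h+h\,s_1\cdots s_{\kappa+1}.\tag{1}$$

An outlet has survival function $a_0=1-h$. A *corridor* is an induced path of unseeded pixels. By (1), each corridor pixel maps $s$ to $1-h+\lambda s$, and $a$ is the fixed point of this map. A corridor of $j$ pixels with a dead end thus has survival function

$$a_j=a\,(1-\lambda^{j+1}),\qquad 1-h\le a_j\le 2(1-h).\tag{2}$$

In particular $0\le a\le1$, since $a$ is the limit of the $a_j$.

If the pixels of an arm form a tree attached by one edge, induction on (1) gives

$$s=(1-h)\,r(\lambda)\quad\text{for a polynomial } r \text{ with nonnegative coefficients and } r(0)=1.\tag{3}$$

Indeed, $r=1$ for an outlet, and (1) becomes $r=1+\lambda r_1\cdots r_{\kappa+1}$.

**Lemma 5.5** *Suppose the unseeded pixels induce a tree. Consider a path $v=v_0,\dots,v_n$ of unseeded pixels followed by an outlet $e$ at $v_n$. Let $S_i$ be the product of the survival functions of the arms at $v_i$ that contain neither $e$ nor an edge of the path. Define*

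$$W_0=S_0,\qquad Y_i(h)=hW_{i-1}(h)+\int_h^1W_{i-1},\qquad W_i=S_iY_i.$$

*Then $v$ drains through $e$ with probability $\int_0^1W_n$. This number is computable in polynomial time.*

**Proof** Let $y_i$ be the weight of $v_{i-1}v_i$ and let $y_{n+1}$ be the weight of $e$. Apply Lemma 5.4 successively at $v_0,v_1,\dots$, each time discarding the part already passed. It shows that $v$ drains through $e$ exactly if, for each $i$, all arms counted in $S_i$ are higher than $\max(y_{i+1},\dots,y_{n+1})$. The probability is therefore

$$\mathbb E\prod_{i=0}^n S_i\big(\max(y_{i+1},\dots,y_{n+1})\big).$$

Integrating out $y_1,y_2,\dots$ in turn gives the recursion. If there are $m$ edges, $W_i$ is a polynomial of degree less than $m$, and its denominators divide $(m!)^i$. Its coefficients have polynomial bit length. ∎

# Supplementary Material

Section 6 shows that certain integrals are #P-hard to approximate and proves Theorem 3.3(a). Section 7 evaluates such integrals by comparisons and proves (b) and (c). Section 8 proves Theorem 3.4.

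## 6 Reducing planar subgraph counting to a series of moments

**Intuition** The top coefficient of a survival function is a signed count of connected spanning subgraphs. A corridor of length $k$ multiplies the informative part of the survival function by $\lambda^k$. The resulting integrals have size at most $O(\Lambda^k)$, and somewhat higher precision determines the top coefficient.

**Definition 6.1 (Pattern)** *A pattern $H$ is a finite connected induced subgraph of $\mathbb Z^2$ with maximum degree at most three. Its port is the lowest pixel of its leftmost column. We put*

$$\nu(H)=|E(H)|-|V(H)|+1,\qquad Z(H)=\sum_A(-1)^{|A|},$$

*where $A$ ranges over the edge sets of connected spanning subgraphs of $H$.*

**Lemma 6.2** *Fix an integer $\nu_0$. Computing $Z(H)$ is #P-hard on patterns with $\nu(H)\not\equiv\nu_0 \pmod{\kappa+1}$.*

**Proof** Let $G$ be an instance of Lemma 5.1. We may assume that it is connected, has an edge, and has no loops, since a loop only doubles the count. If $\nu(G)\equiv\nu_0$, attach a triangle at one node. This raises $\nu$ by one and multiplies the count by four.

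Replace each node of degree $g$ by a path of $g$ nodes, and attach the original edges to them in their planar order. The result is simple and planar, with maximum degree at most three. Let $G_1$ be its grid drawing from Lemma 5.2, with $n_1$ unit edges. Mark one unit edge on the image of each edge of $G$. The unmarked edges form a forest whose contraction gives $G$. Define

$$P(\xi,\zeta)=\sum_A\xi^{\#\{\text{marked edges not in }A\}}\,\zeta^{\#\{\text{unmarked edges not in }A\}},$$

summing over the connected spanning subgraphs of $G_1$. The required count is $P(1,0)$.

Magnify $G_1$ by $L=8(n_1+1)$. In each magnified edge, delete the middle pixel and join its two neighbors by three sides of a rectangle of width two. Draw the rectangle upwards for horizontal edges and to the right for vertical ones. Give it height $i$ on marked edges and height $j$ on unmarked edges, where $1\le i,j\le L/8$. The detours do not touch each other or other edges. The pixels therefore induce a subdivision $H_{ij}$ of $G_1$, which is a pattern with $\nu(H_{ij})=\nu(G)$.

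Each edge of $G_1$ has become a path of even length $\ell$, equal to $L+2i$ or $L+2j$. A connected spanning subgraph of $H_{ij}$ omits at most one edge of each path, and the complete paths must connect $G_1$. A complete path contributes the factor $1$ to $Z$, and the choices of one omitted edge contribute $-\ell$. Hence

$$Z(H_{ij})=P(-L-2i,\,-L-2j).$$

Since $P$ has degree at most $n_1$ in each variable, these values determine it. ∎

Identify $\mathbb Z^2$ with a coordinate plane of $\mathbb Z^D$, and let $v$ be the origin. The *east arm* consists of the corridor $(1,0),\dots,(k,0)$ and a copy of $H$ with its port at $(k+1,0)$. All its other neighbors, apart from $v$, are seeds. Every pixel of $H$ has an outlet: this follows from the degree bound, and for the port we use the edge below it.

Let $U$ be the survival function of the east arm for $k=0$. By (1), its survival function for general $k$ is

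$$u_k=a+\lambda^k(U-a)=a_k+\lambda^k(U-a_0).\tag{4}$$

The port has an outlet, so $1-h\le U\le 1-h+h(1-h)$. Together with (2) this gives

$$a_k\le u_k\le(1+\Lambda^k)\,a_k.\tag{5}$$

**Lemma 6.3** *Let $m=(\kappa+1)|V(H)|+1-\nu(H)$. Then $\deg U\le m$, and the coefficient of $h^m$ in $U$ is $(-1)^{m-1}Z(H)$.*

**Proof** For $k=0$ the arm has $(\kappa+2)|V(H)|-|E(H)|=m$ edges, including the entrance edge from $v$. For $X\subseteq V(H)$, let $m_X$ count the edges with an endpoint in $X$, excluding the entrance. Splitting according to the cluster of the port at level $h$ gives

$$U=1-h+h\sum_{(X,A)}h^{|A|}(1-h)^{m_X-|A|},$$

where $(X,A)$ ranges over the connected subgraphs of $H$ containing the port. Every pixel has an outlet, so $m_X\le m-1$ with equality exactly for $X=V(H)$. The claim follows. ∎

Fix a function $\psi=\Psi/(1-\lambda)^b$, where $\Psi\in\mathbb Z[h]$ is nonzero and $b\ge0$ is an integer. Define the *moments*

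$$M_k(H)=\int_0^1\lambda^k\,(U-a)\,\psi\,dh.\tag{6}$$

They satisfy $M_k(H)=O(\Lambda^k)$ uniformly in $H$.

**Lemma 6.4** *For every such $\psi$ and every constant $k_0$, the following task is #P-hard: given a pattern $H$ and $k\ge\max(k_0,|V(H)|)$ in unary, compute $M_k(H)$ with error at most $\Lambda^{3k/2}$.*

**Proof** Let $d=m+\kappa+1+\deg\Psi$ and

$$Q=(1-\lambda)^{b+1}(U-a)\psi=\big((1-\lambda)U-(1-h)\big)\Psi=\sum_{j=0}^dq_jh^j .$$

The $q_j$ are integers. By Lemma 6.3, $q_d$ is a known nonzero multiple of $Z(H)$. Modulo $\kappa+1$ we have $d+1\equiv\deg\Psi+2-\nu(H)$. By Lemma 6.2 it suffices to find $q_d$ when $\kappa+1$ does not divide $d+1$. We may also assume that $d$ exceeds any given constant.

Expanding $(1-\lambda)^{b+1}$ gives

$$\int_0^1\lambda^kQ=\sum_{i=0}^{b+1}(-1)^i\binom{b+1}{i}M_{k+i}(H),$$

so we know this integral with error at most $2^{b+1}\Lambda^{3k/2}$.

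Write $(z)_j=z(z+1)\cdots(z+j-1)$. Euler's beta integral yields

$$\int_0^1\lambda^kh^j\,dh=I_k\,\frac{(k+1)_j}{((\kappa+1)k+2)_j},\qquad I_k=\frac1{((\kappa+1)k+1)\binom{(\kappa+1)k}{k}}\ge\frac{\Lambda^k}{(\kappa+1)k+1}.$$

The inequality holds because $\binom{(\kappa+1)k}{k}\Lambda^k$ is a binomial probability. Consequently

$$\frac{((\kappa+1)k+2)_d}{I_k}\int_0^1\lambda^kQ=J(k),\qquad J(z)=\sum_{j=0}^dq_j\,(z+1)_j\,\big((\kappa+1)z+j+2\big)_{d-j}.$$

Here $J$ is an integer polynomial of degree at most $d$. We know $J(k)$ with error at most

$$2^{b+1}\Lambda^{k/2}\big((\kappa+1)k+d+1\big)^{d+1}.$$

For $k=d^2,\dots,d^2+d$ and large $d$, this is less than $1/2$. These values of $k$ are admissible because $d\ge m\ge|V(H)|$. Rounding and interpolation give $J$ exactly.

Now put $z_*=-(d+1)/(\kappa+1)$. Every term of $J$ with $j<d$ contains the factor $(\kappa+1)z+d+1$ and vanishes at $z_*$. Thus $J(z_*)=q_d\,(z_*+1)_d$. Since $z_*$ is not an integer, the last factor is nonzero and we obtain $q_d$. ∎

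**Proof of Theorem 3.3(a)** Leave only $v$ and the east arm unseeded, inside a cube that also contains all their neighbors. Label $(-1,0)$ foreground and every other seed background. Exactly one outlet is then foreground, and it is one of the $\kappa+1$ outlets at $v$. By Lemma 5.4,

$$p_v=p^{(k)}:=\int_0^1(1-h)^\kappa u_k\,dh .$$

Take $\psi=(1-h)^\kappa$. By (4), $p^{(k)}-p^{(2k)}=M_k(H)+O(\Lambda^{2k})$, so Lemma 6.4 applies. ∎

## 7 Measuring the moments with a series of label comparisons

**Intuition** We use $v$ as a balance. The east arm votes for foreground, and a plain corridor to the west votes for background. Their difference is essentially a moment. Two mirror-image combs cancel each other until we relabel some of their seeds, which then act as counterweights. Their influence decreases along each tooth, but by at most a constant factor per pixel. A constant number of teeth therefore realizes every small counterweight with high precision.

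In this section, implied constants depend only on $D$ and $c$. Put

$$\eta=\frac1{2\kappa+3},\qquad B=\frac8\eta .$$

Let $k\ge3B+2$, and let $K=O(k)$ be the least integer with $2^{-K}\le\Lambda^{2k}$.

**Definition 7.1 (Balance)** *The unseeded pixels are $v$, the east arm, and the following three arms:*

- *the west arm $(-1,0),\dots,(-K,0)$;*
- *the north arm, consisting of $(0,1)$, the row $(0,2),\dots,(3B,2)$, and the teeth $\{(3t,2+j):1\le j\le K\}$ for $t=1,\dots,B$;*
- *the south arm, which is the image of the north arm under $z\mapsto-z$.*

*The image is a smallest cube containing these pixels and all their neighbors. A seed is labeled $+$ if its first nonzero coordinate is positive, and $-$ otherwise.*

For $k\ge|V(H)|$ the image has $N=O(k^D)$ pixels.

Besides the east and west arms, $v$ has the north and south arms and $\kappa-2$ outlets. Let $\varphi_K$ be the product of the survival functions of these $\kappa$ further arms. Each tooth has survival function $a_K$. By (1), $\varphi_K=\Phi(h,a_K)$ for an integer polynomial $\Phi$ that depends only on $D$. Define

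$$\varphi=\Phi(h,a),\qquad \psi=2\varphi a'+\varphi' a .$$

Since $\varphi(0)=a(0)=1$ and $a(1)=0$,

$$\int_0^1a\psi=\int_0^1(\varphi a^2)'=-1.\tag{7}$$

In particular $\psi\neq0$. It is an integer polynomial divided by a power of $1-\lambda$, so Lemma 6.4 applies to it. From now on $M_k(H)$ refers to this $\psi$.

**Lemma 7.2** *In the balance, $\mu_v=M_k(H)+O(\Lambda^{2k})$.*

**Proof** All outlets of the east arm are labeled $+$, and all outlets of the west arm are labeled $-$. The map $z\mapsto-z$ permutes the remaining arms and reverses their labels, so their contributions cancel. Lemma 5.4 and integration by parts give

$$\mu_v=\int_0^1\varphi_K\,(u_ka_K'-u_k'a_K)=1+\int_0^1u_k\,(2\varphi_Ka_K'+\varphi_K'a_K).$$

By (2), both $a_K-a$ and its derivative are $O(K\Lambda^K)=O(2^{-K})$, uniformly on $[0,1]$. The same follows for $\varphi_K-\varphi$. As $0\le u_k\le1$, we obtain $\mu_v=1+\int_0^1u_k\psi+O(2^{-K})$. Now insert (4) and (7). ∎

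For $1\le t\le B$ and $2\le j\le K$, the seed $(3t+1,2+j)$ has exactly one unseeded neighbor, the $j$-th pixel of tooth $t$. Let $e_{tj}$ be the corresponding outlet. Its *nominal influence* $\pi_{tj}$ is the probability that $v$ drains through $e_{tj}$ after the pixels of $H$ have been turned into seeds. The unseeded pixels then induce a tree, so Lemma 5.5 computes $\pi_{tj}$ in polynomial time.

**Lemma 7.3** *There is a constant $c_0>0$ such that, for all $t$,*

$$\pi_{t2}\ge c_0,\qquad \pi_{tK}\le3^{1-K},\qquad \pi_{t,j+1}\ge\frac\eta4\,\pi_{tj}\quad(2\le j<K).$$

**Proof** The path from $v$ through $e_{t2}$ has bounded length. With probability bounded below, its edges have weight below $1/2$ and all other edges at its unseeded pixels have weight above $1/2$. This gives the first bound.

To drain through $e_{tK}$, the onward edge at each of the first $K-1$ pixels of the tooth must be lighter than the $\kappa$ outlets at that pixel. These events are independent and each has probability $1/(\kappa+1)\le1/3$. This gives the second bound.

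For the third bound, we claim that all functions $W_i$ of Lemma 5.5 satisfy

$$-\frac{W_i'(h)}{W_i(h)}\le\frac1{\eta-h}\qquad(0\le h<\eta).\tag{8}$$

The $W_i$ are positive on $[0,1)$. Inequality (8) says that $W_i(h)/(\eta-h)$ is nondecreasing on $[0,\eta)$, so it implies

$$\int_h^1W_i\ge\frac{\eta-h}{2}\,W_i(h)\qquad(0\le h<\eta).\tag{9}$$

Each $S_i$ is a product of at most $\kappa+1$ functions of the form (3), and $\lambda$ increases on $[0,\eta]$. On this interval, therefore,

$$-\frac{S_i'}{S_i}\le\frac{\kappa+1}{1-\eta}=\frac1{2\eta}.$$

This proves (8) for $i=0$. If (8) holds for $i-1$, then (9) gives $Y_i\ge\frac{\eta+h}2W_{i-1}$. Since $Y_i'=hW_{i-1}'$, we get

$$-\frac{Y_i'}{Y_i}\le\frac{2h}{(\eta-h)(\eta+h)}=\frac1{\eta-h}-\frac1{\eta+h}\le\frac1{\eta-h}-\frac1{2\eta}.$$

Adding the last two estimates proves (8) for $W_i=S_iY_i$.

Let $v_n$ be the $j$-th pixel of tooth $t$. The function $Y_n$ is the same for the paths to $e_{tj}$ and to $e_{t,j+1}$. By (2),

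$$\pi_{tj}=\int_0^1(1-h)^{\kappa-1}a_{K-j}\,Y_n\le2\int_0^1(1-h)^\kappa\, Y_n=2W_{n+1}(0),$$

where $W_{n+1}$ belongs to the path to $e_{t,j+1}$. Finally, (9) at $h=0$ gives $\pi_{t,j+1}\ge\frac\eta2W_{n+1}(0)$. ∎

**Lemma 7.4** *Given a rational $\sigma\in[0,c_0]$, one can find in polynomial time a set of outlets $e_{tj}$ whose nominal influences sum to a value in $[\sigma-2\cdot3^{1-K},\,\sigma]$.*

**Proof** Scan the influences in nonincreasing order, and accept each one that keeps the sum at most $\sigma$. Their total is at least $Bc_0>\sigma$, so one is rejected. Let $y$ be the last rejected influence, and let $\rho$ be the unused part of $\sigma$ at that moment. Then $\rho<y$ and $\rho\le c_0$. All influences smaller than $y$ are accepted afterwards, so they sum to at most $\rho$.

Suppose $\rho>2\cdot3^{1-K}$. In each tooth we then have $\pi_{t2}>\rho/2>\pi_{tK}$. By Lemma 7.3, the first influence along the tooth that is at most $\rho/2$ exceeds $\eta\rho/8=\rho/B$. These $B$ influences are smaller than $y$ and sum to more than $\rho$, a contradiction. ∎

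Fix an integer constant $C_0$ with $|M_k(H)|\le C_0\Lambda^k$ for all $H$ and $k$.

**Lemma 7.5** *There are constants $C_1$ and $k_1$ with the following property. Given $H$, $k\ge k_1$ and a rational $\tau$ with $|\tau|\le C_0\Lambda^k$, one can relabel seeds of the balance in polynomial time so that the new value $\mu(\tau)$ of $\mu_v$ satisfies*

$$\big|\mu(\tau)-(M_k(H)-\tau)\big|\le\delta:=C_1\Lambda^{2k}.$$

**Proof** Let $\hat h$ be the height of the north arm. Let $F$ be the event that this arm, taken alone, drains $v$ through $e_{tj}$, and that it is the lowest of the arms other than the east arm. By Lemma 5.4, $v$ drains through $e_{tj}$ with probability $\mathbb E[\mathbf 1_F\,u_k(\hat h)]$, whereas $\pi_{tj}=\mathbb E[\mathbf 1_F\,a_k(\hat h)]$. By (5), the true probability lies between $\pi_{tj}$ and $(1+\Lambda^k)\pi_{tj}$. The mirror image of $e_{tj}$ has the same probability.

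For large $k$ we may apply Lemma 7.4 with $\sigma=|\tau|/2$. The true probabilities of the selected outlets sum to $|\tau|/2+O(\Lambda^{2k})$. If $\tau\ge0$, change their seeds from $+$ to $-$. Otherwise, change the mirror images of their seeds from $-$ to $+$. Relabeling does not alter the MST, so $\mu_v$ changes by $-\tau+O(\Lambda^{2k})$. Lemma 7.2 completes the proof. ∎

**Proof of Theorem 3.3(b)** If $\mu(\tau)>0$, then $M_k(H)>\tau-\delta$. Otherwise $M_k(H)\le\tau+\delta$. Bisecting $[-C_0\Lambda^k,C_0\Lambda^k]$ according to these answers keeps $M_k(H)$ within distance $\delta$ of the current interval. After $O(k)$ queries we know $M_k(H)$ with error at most $2\delta$. For large $k$ this is below $\Lambda^{3k/2}$, and Lemma 6.4 applies. ∎

**Proof of Theorem 3.3(c)** Let $\alpha=N^c$, which does not depend on $\tau$. We maintain a subinterval of $[-C_0\Lambda^k,C_0\Lambda^k]$ that contains $M_k(H)$. While its length $\ell$ is at least $16\alpha^2\delta$, query the margin at $8\alpha^2+1$ equally spaced points $\tau$, including the endpoints.

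One of these points has $|\mu(\tau)|\le\ell/(16\alpha^2)+\delta$. The point $\tau_*$ with the smallest answer therefore satisfies

$$|M_k(H)-\tau_*|\le\alpha^2\Big(\frac{\ell}{16\alpha^2}+\delta\Big)+\delta\le\frac\ell4 .$$

Intersecting with $[\tau_*-\ell/4,\tau_*+\ell/4]$ at least halves the interval. After $O(k)$ rounds the error is at most $16\alpha^2\delta=O(k^{2cD}\Lambda^{2k})$. For large $k$ this is below $\Lambda^{3k/2}$, and Lemma 6.4 applies again. ∎

## 8 Reducing satisfiability to the joint labels of two nodes

**Intuition** Nodes with different labels drain along disjoint paths. Many background outlets at $u$ force its path to the foreground to be very low, so this path is unlikely to contain a long chain of edges. The path of $v$ has no such restriction. This asymmetry lets the two paths check a formula.

Take a 3CNF formula with $r$ clauses. Number its pairs of complementary literal occurrences $1,\dots,g$. We may assume $g\ge1$. A *link* is a path of $R\ge2$ edges with new interior nodes. Build the following graph.

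- For each complementary pair $\{o,o'\}$, create two *twin* nodes $(o,o')$ and $(o',o)$.
- Create nodes $v=z_0,z_1,\dots,z_r$. For each occurrence $o$ in clause $j$, add a *route* of links from $z_{j-1}$ to $z_j$ through all nodes $(o,o')$. Make $z_r$ a background seed.
- Create nodes $u=y_0,y_1,\dots,y_g$. Join $y_{i-1}$ and $y_i$ to both twins of pair $i$ by single *short* edges. Make $y_g$ the only foreground seed.
- Join $u$ to $R$ new background seeds by *pendant* edges.

The graph is simple and connected. Let $n$ be the total number of links and short edges, so that $m\le(n+1)R$. Write $p=\Pr(x_u=+,\,x_v=-)$.

**Lemma 8.1** *If the formula is unsatisfiable, then $p\le n2^{-R}$.*

**Proof** Suppose $x_u=+$ and $x_v=-$. The MST paths $P_u$ and $P_v$ from $u$ and $v$ to their seeds are node-disjoint in the original graph.

If $P_u$ contains no link, it visits every $y_i$ and one twin of each pair. Then $P_v$ uses only links and follows one whole route for each clause. No two of the chosen occurrences are complementary, since otherwise $P_v$ would contain both twins of a pair. The formula would thus be satisfiable.

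Hence $P_u$ contains a whole link. Each pendant edge closes a cycle with $P_u$ through the root, so it is heavier than all edges of this link. For a fixed link, this happens with probability $\binom{2R}{R}^{-1}\le2^{-R}$. A union bound finishes the proof. ∎

**Lemma 8.2** *If the formula is satisfiable, then $p\ge R^{-2n}4^{-(n+1)}$.*

**Proof** Choose a true occurrence in each clause, and let $P_v$ follow the corresponding routes. It misses a twin of each pair, so there is a path $P_u$ of short edges from $u$ to $y_g$ that is disjoint from it. Require that

- the edges of $P_u$ have weight below $1/R$, and the pendant edges have weight above $1/R$;
- the edges of $P_v$ have weight below $1-1/R$;
- all other short edges, and both end edges of every link outside $P_v$, have weight above $1-1/R$.

This has probability at least $R^{-2n}(1-1/R)^{(n+1)R}\ge R^{-2n}4^{-(n+1)}$. On this event, each edge of either path is the lightest edge leaving the set of nodes that precede it on the path. Both paths therefore lie in the MST. ∎

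**Proof of Theorem 3.4** Choose an integer $\gamma\ge2$ with $(\gamma+1)(1-\varepsilon)<\gamma$, and put $R=n^\gamma$. Then $m^{1-\varepsilon}=o(R)$. The bounds of Lemmas 8.1 and 8.2 differ by a factor $2^{R-o(R)}$, which exceeds $\big(2^{m^{1-\varepsilon}}\big)^2$ for large $n$. An approximation within $2^{m^{1-\varepsilon}}$ therefore decides satisfiability. ∎
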